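\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\rte}{\textsc{RTE}}

\title{Asymptotically Tight Worst-Case Shuffle Counts for Rubik Tables in
Three and Higher Dimensions with Shorter Plans for Random Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Rubik table is an array of labeled items that is rearranged by shuffles,
each of which permutes one axis-parallel line. The multi-robot planner of Guo,
Feng, and Yu rests on the fact that $5m^2$ shuffles solve any
$m\times m\times m$ table, whereas counting shows only that about $3m^2$ are
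needed. We ask whether shuffles can be saved by choosing and ordering the lines
individually. In the worst case, essentially none can: an explicit instance
requires $5m^2-O(m^{3/2})$. In $k$ dimensions, the worst case is
$(1-o(1))(2k-1)m^{k-1}$ as $m\to\infty$, uniformly in $k$. For fixed $k$ we also
find the asymptotic value when the sides are large but unequal, and for square
tables we show that it is $3m-2$ or $3m-1$. Uniformly random instances are
easier. For fixed $k\ge3$ and $\delta>0$, a randomized polynomial time
algorithm solves them completely with at most $(k+1+\delta)m^{k-1}$ shuffles,
and more than $(k+1-\frac{2\ln k}{k})m^{k-1}$ are necessary, both with high
probability as $m\to\infty$. A large random cube therefore needs between
$3.26m^2$ and $(4+\delta)m^2$ shuffles.
\end{abstract}

\section{Introduction}
Routing many labeled robots on a grid in minimum time is NP-hard
\cite{demaine}, so scalable planners look for global structure to exploit. One
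productive source of such structure is the Rubik table of Szegedy and Yu
\cite{sy}, in which a single operation, a \emph{shuffle}, rearranges one line
of an array at will. Rubik tables have been applied to stack rearrangement
\cite{sy}, sliding-tile puzzles \cite{gozon}, and dense multi-robot path
planning \cite{gy,gy2}. Guo, Feng, and Yu \cite{gfy} formulate the table in
$k$ dimensions and use it to coordinate aerial swarms. Their three-dimensional
Rubik Table Theorem solves any $m_1\times m_2\times m_3$ instance,
$m_1\ge m_2\ge m_3$, with
\begin{equation}\label{eq:gfy}
2m_1m_2+m_1m_3+2m_2m_3
\end{equation}
shuffles. These are organized into five \emph{sweeps}, each of which shuffles
all lines of one direction.

The problem posed in \cite{gfy} allows much more than sweeps. A plan may skip
some lines, reuse others many times, and interleave the directions freely.
Moreover, the optimality guarantees of \cite{gfy} concern random instances,
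while the five sweeps are designed for arbitrary ones. This leads to our
question: \emph{how many of the shuffles are really needed, in the worst case
and typically?}

We answer the worst-case question asymptotically. As $m_3\to\infty$, the
hardest three-dimensional instance requires
\begin{equation}\label{eq:worst3}
(1-o(1))(m_1m_2+2m_1m_3+2m_2m_3)
\end{equation}
shuffles. Thus \eqref{eq:gfy} is asymptotically optimal when $m_2=m_3$, and in
general becomes so after the axes are reordered. The result extends to every
dimension (Theorems~\ref{t:worst} and~\ref{t:uniform}).

Random instances can nevertheless be solved with fewer shuffles. In three
dimensions, with high probability as $m_3\to\infty$, our algorithm puts every
item in place using at most
\begin{equation}\label{eq:rand3}
(1+\delta)(m_1m_2+m_1m_3+2m_2m_3)
\end{equation}
shuffles, for any fixed $\delta>0$. For $4m\times2m\times m$ tables, the aspect
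ratio evaluated in \cite{gfy}, the leading terms of
\eqref{eq:gfy}--\eqref{eq:rand3} are $24m^2$, $20m^2$, and $16m^2$. On large
cubes of fixed dimension $k\ge3$, the coefficient of $m^{k-1}$ drops from
$2k-1$ to $k+1$ (Theorem~\ref{t:upper}), and this is optimal up to an additive
$2\ln k/k$ (Theorem~\ref{t:lower}). We do not determine the exact coefficient
for random instances. All our bounds concern the table abstraction, and we make
no claim about the optimal makespan of robots.

\textbf{Related Work.}
Szegedy and Yu \cite{sy} solve $m\times m$ tables with $3m$ shuffles and compare
this with a lower bound of about $2m$, so the planar gap goes back to them. We
reduce it to a single shuffle (Theorem~\ref{t:plane}). In dimension $k$, the
classical argument for rearrangeable networks \cite{benes} gives $2k-1$ sweeps,
and hence $(2k-1)m^{k-1}$ shuffles. This count is still used in recent work
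\cite{cdm}. We know of no earlier lower bound with a coefficient above the
elementary value $k$, and of no upper bound for random instances with a
coefficient below $2k-1$ for large $m$.

The closest lower bounds count sweeps. Gadouleau and Riis \cite{gr}, in the
language of memoryless computation, prove that $2k-1$ sweeps are sometimes
necessary; see also Benjamini, Kalifa, and Tzalik \cite{bkt}. Their instance
exchanges just two items. It costs only $2k-1$ shuffles in total, and so does
not bear on the coefficient of $m^{k-1}$. Invertible linear maps over a field
with $m$ elements cannot settle the question for $k\ge3$ either, since
$\lfloor3k/2\rfloor$ sweeps realize them \cite{cfg}. Sweeps in a prescribed
cyclic order are the subject of the shuffle-exchange problem \cite{chojecki}.

From \cite{gr} we take the idea of examining two axes that are each used once.
That transposition congests dimension-order routing is classical
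\cite{leighton}. Our instance places a transposition on every pair of axes
simultaneously, and our count applies to each item separately, whatever the
order of the shuffles. The algorithm uses the hypergraph coloring theorem of
Pippenger and Spencer \cite{ps}. A coloring only routes most of the items. We
complete it to an exact solution with a small reserve, in the spirit of the
absorbing method \cite{rrs}.

\section{Preliminaries}
\subsection{Rubik Tables and Shuffle Counts}
Write $[m]=\{0,\dots,m-1\}$. The table is $V=[m_1]\times\dots\times[m_k]$, where
$k\ge2$ and $m_1\ge\dots\ge m_k\ge2$. It has $N=|V|$ cells. An
\emph{$i$-line} is obtained by fixing all coordinates but the $i$-th. There are
$L_i=N/m_i$ such lines, and we put $L=\sum_iL_i$. Note that
$L_1\le\dots\le L_k$. The table is a \emph{cube} if all $m_i$ equal $m$.

An \emph{instance} is a permutation $\pi$ of $V$. Item $x$ starts in cell $x$
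and has goal $\pi(x)$. An \emph{$i$-shuffle} applies any permutation to the
items on one $i$-line. All $m_i$ of these items \emph{take part} in it, whether
or not they move. A \emph{plan} is a sequence of shuffles. A \emph{sweep} along
axis $i$ shuffles each $i$-line once.

\begin{problem}[{\normalfont\bf Minimum-Shuffle Rubik Table}]
Let $\sh(\pi)$ be the least length of a plan that brings all items to their
goals. Determine $\Gamma=\max_\pi\sh(\pi)$, and the typical value of $\sh(\pi)$
for uniformly random $\pi$.
\end{problem}

In statements about random instances, $k$ is fixed, and \emph{with high
probability} (w.h.p.) means with probability tending to $1$ as $m_k\to\infty$.

\subsection{Reconfiguration by Sweeps}
Put $h=m_1$ and $Q=[m_2]\times\dots\times[m_k]$. We call the $1$-lines
\emph{shafts} and index them by $Q$. The sets $\{c\}\times Q$, $c\in[h]$, are
the \emph{layers}. We recall the classical bound with its proof, which our
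algorithm reuses.

\begin{proposition}[{\normalfont\bf Sweep Bound \cite{benes,gr}}]\label{p:sweep}
Every instance is solved by sweeps along the axes $1,2,\dots,k,\dots,2,1$,
computable in polynomial time. Hence $\Gamma\le2L-L_k$.
\end{proposition}
\begin{proof}
Join the start shaft of each item to its goal shaft. This gives an $h$-regular
bipartite multigraph, which by K\H{o}nig's theorem splits into $h$ perfect
matchings. The first sweep puts the items of matching $c$ in layer $c$. Sending
them to their goal shafts is then a permutation of that layer. We perform these
permutations recursively and in parallel, a single line being the base case.
The last sweep sorts the shafts.
\end{proof}

\subsection{Concentration Inequalities}
We use three standard bounds \cite{jlr,mcd}, valid for $t>0$.
\begin{itemize}
\item[(C1)] If $X$ is hypergeometric with mean $\mu$, then
$\Pr(|X-\mu|\ge t)\le2\exp(-t^2/(2\mu+2t/3))$.
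\item[(C2)] Suppose a function of $a$ independent variables changes by at most
$1$ when one variable changes. Then it exceeds its mean by $t$ with probability
at most $\exp(-2t^2/a)$.
\item[(C3)] Suppose a function of a uniformly random $a$-subset of a finite set
changes by at most $1$ when one element is exchanged. Then it exceeds its mean
by $t$ with probability at most $\exp(-t^2/(2a))$. This is Azuma's inequality,
with the elements exposed one at a time.
\end{itemize}

\section{Methods}
This section describes the hard instances and the algorithm. Both are analyzed
in Section~\ref{s:analysis}.

\subsection{Hard Instances via Digit Transposition}\label{s:digits}
Consider first a three-dimensional cube of side $m=q^2$. Write each coordinate
with two digits in base $q$, and take the instance
\[
(ab,\ cd,\ ef)\longmapsto(ce,\ af,\ bd).
\]
Each axis trades one digit with each other axis. An item that has reached its
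goal value on one axis, and still has its start value on another, therefore
shows the same digit in two prescribed places. Only a $1/q$ fraction of the
cells do so.

In general, choose a set $B$ of $b\ge2$ axes and an integer $q\ge2$ such that
$w=q^{b-1}\le m_i$ for all $i\in B$. Let $m_i'=w\lfloor m_i/w\rfloor$. A value
$x_i<m_i'$ is determined by its quotient $\lfloor x_i/w\rfloor$ and the $b-1$
base-$q$ digits of its remainder. Name these digits $x_{ij}$,
$j\in B\setminus\{i\}$.

Call $x$ \emph{regular} if $x_i<m_i'$ for all $i\in B$. The fraction of regular
items is $\rho=\prod_{i\in B}m_i'/m_i$. The \emph{digit transposition}
$\tau_{B,q}$ is the following involution of $\prod_{i\in B}[m_i]$. It sends a
regular $x$ to the point $y$ with the same quotients and with
\[
y_{ij}=x_{ji}\qquad(i,j\in B,\ i\ne j),
\]
and it fixes all other points. We say that $\pi$ \emph{acts as $\tau_{B,q}$} if
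$\pi(x)_B=\tau_{B,q}(x_B)$ for all $x\in V$, where the subscript denotes
restriction to the coordinates in $B$.

\subsection{\rte: Rubik Tables with Express Layers}\label{s:alg}
Proposition~\ref{p:sweep} asks each layer to perform an arbitrary permutation.
We instead distribute the items so that in most layers each line is shuffled
only once.

Fix $0<\varepsilon<1/20$, and put $r=\lceil8\varepsilon h\rceil$ and $g=h-r$.
The first $g$ layers are \emph{express layers}, and the other $r$ are
\emph{service layers}. Items that start in service layers are \emph{spare}. The
rest are \emph{ordinary}.

For an item $x$ with goal $y$ and for $1\le j\le k$, define
\[
v_j(x)=(y_2,\dots,y_j,x_{j+1},\dots,x_k)\in Q.
\]
These points form a route from the start shaft $v_1(x)$ to the goal shaft
$v_k(x)$. The \emph{route hypergraph} $H$ has vertex set $\{1,\dots,k\}\times Q$
and one edge $\{(j,v_j(x)):1\le j\le k\}$ for each ordinary item $x$. Repeated
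edges are allowed.

We color the edges of $H$ so that intersecting edges get different colors,
using at most $g+\varepsilon h$ colors (Lemma~\ref{l:color}). We keep the colors
in $[g]$ and erase the others. For each $j$, the items of a color $c$ have
distinct points $v_j(x)$. Also, $v_{j-1}(x)$ and $v_j(x)$ share a line along
axis $j$. On each such line, the moves $v_{j-1}(x)\mapsto v_j(x)$ are thus a
partial injection, which we extend arbitrarily to a shuffle. Taking
$j=2,\dots,k$ in order gives a plan for layer $c$ that shuffles each of its
lines once. It realizes a permutation $\sigma_c$ of $Q$ with
$\sigma_c(v_1(x))=v_k(x)$ for every $x$ of color $c$.

\subsection{Filling Vacant Seats with Spare Items}\label{s:seats}
A \emph{seat} is a pair $(c,s)\in[g]\times Q$. Its \emph{origin} is the shaft
$s$ and its \emph{end} is the shaft $\sigma_c(s)$. An item $x$ of color $c$
takes the seat $(c,v_1(x))$. The remaining seats are \emph{vacant}. Since the
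table is full, some item must travel in each vacant seat, and we need it to be
one that is bound for the end of that seat. Spare items can serve this purpose,
because rearranging the few service layers in advance is cheap.

For each shaft $t$, choose a set $A_t$ of at least $r/2$ spare items that have
goal shaft $t$ and start in distinct layers. Process the vacant seats in any
order. To a seat with origin $s$ and end $t$, assign an unused item of $A_t$
whose start layer differs from those of all spare items already assigned to
seats with origin $s$.

Algorithm~\ref{alg} gives the resulting plan. If any of the choices above
fails, we return the plan of Proposition~\ref{p:sweep} instead.

\begin{algorithm}[t]
\small
\DontPrintSemicolon
\caption{\rte}\label{alg}
\KwIn{An instance $\pi$ and a parameter $\varepsilon$}
Color $H$, construct $\sigma_0,\dots,\sigma_{g-1}$, and assign spare items to
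the vacant seats\;
Rearrange each service layer so that each of its seated items stands in the
origin shaft of its seat\;
Split the unseated items into $r$ perfect matchings between current shafts and
goal shafts\;
Shuffle every shaft, moving the holder of seat $(c,s)$ to layer $c$ and each
matching to its own service layer\;
Apply $\sigma_c$ in each express layer $c$, and rearrange each service layer so
that its items reach their goal shafts\;
Shuffle every shaft into its goal order\;
\end{algorithm}

\section{Theoretical Analysis}\label{s:analysis}
\subsection{Worst-Case Instances}
The first lemma makes no assumption on how often a line is used or on the order
of the shuffles.

\begin{lemma}\label{l:digits}
Suppose that $\pi$ acts as $\tau_{B,q}$, and put
$U_B=2\sum_{i\in B}L_i-\max_{i\in B}L_i$. Every plan that solves $\pi$ contains
at least
\[
\rho\Bigl(1-\frac{b+1}{q}\Bigr)U_B
\]
shuffles along axes in $B$.
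\end{lemma}
\begin{proof}
For $i\in B$, call a cell $z$ \emph{$i$-marked} if $z_i<m_i'$ and some
$j\in B\setminus\{i\}$ satisfies $z_j<m_j'$ and $z_{ij}=z_{ji}$. Along an
$i$-line every such $z_j$ is constant. Hence the line has at most $(b-1)m_i/q$
cells that are $i$-marked.

Let the plan contain $S_i$ shuffles along axis $i$. Let $n_i(x)$ be the number
of these in which item $x$ takes part, and let $\mu_i(x)$ count those among the
latter that leave $x$ on an $i$-marked cell. Counting shuffle by shuffle gives
\begin{equation}\label{eq:budget}
\sum_{x\in V}\frac{n_i(x)+\mu_i(x)}{m_i}\le\Bigl(1+\frac{b-1}{q}\Bigr)S_i.
\end{equation}

Now let $x$ be regular, with goal $y$. Suppose that $n_i(x)=n_j(x)=1$ for
distinct $i,j\in B$, and that the $i$-shuffle of $x$ precedes its $j$-shuffle.
Just after the $i$-shuffle, the item is in a cell $z$ with $z_i=y_i$ and
$z_j=x_j$. Then $z_{ij}=y_{ij}=x_{ji}=z_{ji}$, so $\mu_i(x)=1$. Therefore all but
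at most one of the axes $i\in B$ with $n_i(x)=1$ have $\mu_i(x)=1$. Furthermore,
$n_i(x)=0$ forces $x_i=y_i$. It follows that
\[
n_i(x)+\mu_i(x)+2\cdot\mathbf 1[x_i=y_i]\ge2
\]
for all $i\in B$, except possibly for one axis where the left side is at least
$1$.

There are $\rho N$ regular items. For each $i$, a fraction $q^{1-b}\le1/q$ of
them have $x_i=y_i$. Divide the last inequality by $m_i$, sum over $i\in B$ and
regular $x$, and apply \eqref{eq:budget}. This yields
\begin{align*}
\Bigl(1+\frac{b-1}{q}\Bigr)\sum_{i\in B}S_i
&\ge\rho U_B-\frac{2\rho}{q}\sum_{i\in B}L_i\\
&\ge\rho\Bigl(1-\frac2q\Bigr)U_B.
\end{align*}
Finally, $(q-2)/(q+b-1)\ge1-(b+1)/q$.
\end{proof}

\begin{theorem}[Worst-Case Shuffle Count]\label{t:worst}
Every table satisfies
\[
\Bigl(1-\frac{2k+1}{\lfloor m_k^{1/k}\rfloor}\Bigr)(2L-L_k)\le\Gamma\le2L-L_k.
\]
For cubes, moreover,
\[
\Gamma\ge\Bigl(1-\frac{k^2+1}{\lfloor m^{1/(k-1)}\rfloor}\Bigr)(2k-1)m^{k-1}.
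\]
In particular, \eqref{eq:worst3} holds, and $\Gamma=5m^2-O(m^{3/2})$ for the
$m\times m\times m$ table.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{p:sweep}. For each lower bound we may assume
that the leading factor is positive. Apply Lemma~\ref{l:digits} with $B$ the set
of all axes, so that $U_B=2L-L_k$.

With $q=\lfloor m_k^{1/k}\rfloor$ we have $m_i-m_i'<q^{k-1}\le m_i/q$. Thus
$\rho\ge1-k/q$, and the first bound follows.

For a cube, take $q=\lfloor m^{1/(k-1)}\rfloor$. Then
$m_i'/m\ge(q/(q+1))^{k-1}\ge1-(k-1)/q$. Thus $\rho\ge1-k(k-1)/q$, and the second
bound follows.
\end{proof}

These bounds need $m$ to be exponentially large in $k$. Grouping the axes
removes this requirement.

\begin{theorem}[Uniformity in the Dimension]\label{t:uniform}
Let $\beta$ be the largest integer with $\beta^{2\beta}\le m$, so that
$\beta=\Theta(\log m/\log\log m)$. For every $k\ge2$, the cube of side $m$
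satisfies
\[
(1-4/\beta)(2k-1)m^{k-1}\le\Gamma\le(2k-1)m^{k-1}.
\]
\end{theorem}
\begin{proof}
We may assume $\beta>4$. Partition the axes as evenly as possible into
$G=\lceil k/\beta\rceil$ groups. Each group has a size $b$ between $2$ and
$\beta$. Put $q=\beta^2$, and let $\pi$ act as $\tau_{B,q}$ on every group $B$.
Since $q^b\le m$, each group has $\rho\ge1-b/q$, as above. Also
$(2b+1)/q\le3/\beta$. By Lemma~\ref{l:digits}, at least
$(1-3/\beta)(2b-1)m^{k-1}$ shuffles run along the axes of the group. Summing
over the groups gives $(1-3/\beta)(2k-G)m^{k-1}$. Since $G-1<k/\beta$, we have
$2k-G\ge(1-1/\beta)(2k-1)$.
\end{proof}

The same instances strengthen the sweep lower bound of \cite{gr,bkt} for large
tables. One missing sweep leaves almost every item misplaced.

\begin{corollary}[Fewer Sweeps]\label{c:sweeps}
Let $q=\lfloor m_k^{1/k}\rfloor\ge2$, let $B$ be the set of all axes, and let
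$\pi=\tau_{B,q}$. After any sequence of at most $2k-2$ sweeps, at most
$(k+1)N/q$ items are at their goals.
\end{corollary}
\begin{proof}
At most $kN/q$ items are not regular. If some axis $i$ is never swept, a
delivered regular item has $x_i=\pi(x)_i$, and there are at most $N/q$ such
items. Otherwise two axes $i$ and $j$ are each swept exactly once, say $i$
first. Just after that sweep, the regular items that will be delivered occupy
distinct cells $z$ with $z_i<m_i'$, $z_j<m_j'$, and $z_{ij}=z_{ji}$. There are
at most $N/q$ such cells.
\end{proof}

In the plane, a small change to the instance makes the count almost exact.

\begin{theorem}[Square Tables]\label{t:plane}
For every $m\ge2$, the $m\times m$ table has $3m-2\le\Gamma\le3m-1$.
\end{theorem}
\begin{proof}
In Proposition~\ref{p:sweep}, number the matchings so that one shuffle of the
first sweep is the identity, as in Waksman's network \cite{waksman}. This gives
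$3m-1$.

For the lower bound, send $(a,b)$ to $(b,a)$ if $a\ne b$, and send $(a,a)$ to
$(a+1,a+1)$ modulo $m$. Whenever an item takes part in a shuffle, give it $2$
points if it is left on the diagonal and $1$ point otherwise. Each shuffle
awards $m+1$ points.

Every item changes both coordinates, so it takes part in at least two shuffles.
Suppose it takes part in exactly two. If it starts on the diagonal, the second
shuffle leaves it there. If it starts at $(a,b)$ with $a\ne b$, the first leaves
it at $(a,a)$ or $(b,b)$. Hence every item collects at least $3$ points, and the
plan has at least $3m^2/(m+1)>3m-3$ shuffles.
\end{proof}

\subsection{Performance of \rte\ on Random Instances}
We need two lemmas. The \emph{codegree} of two distinct vertices of a hypergraph
is the number of edges containing both, counted with multiplicity. The first
lemma is a form of the Pippenger--Spencer theorem \cite{ps}. It is not new. We
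include a proof by the nibble method \cite{rodl} to make the running time
explicit.

\begin{lemma}\label{l:color}
For every $k\ge2$ and $\zeta>0$ there are $\eta>0$ and a randomized polynomial
time algorithm with the following property. Suppose a $k$-uniform hypergraph on
$\nu$ vertices has degrees at most $\Delta$ and codegrees at most $\eta\Delta$.
Then, with probability $1-O(\nu e^{-\eta\Delta})$, the algorithm partitions its
edges into at most $(1+\zeta)\Delta$ matchings.
\end{lemma}
\begin{proof}
Choose $0<\xi<1/4$ with $(1-3\xi)^{-1}+k\xi\le1+\zeta$.

\emph{Step 1: one matching.} Consider a nonempty hypergraph with degrees at most
$D$ and codegrees at most $\eta'D$, so that $D\ge1/\eta'$. For small enough
$\eta'$, we sample a matching that contains each edge with probability at least
$(1-\xi)/D$. In this step $o(\cdot)$ refers to $\eta'\to0$, uniformly over
hypergraphs and their vertices.

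Choose $\gamma>0$ and an integer $J$ with
$e^{-k\gamma}(1-e^{-\gamma J})>1-\xi$. Put $\lambda_j=e^{-\gamma j}$ and
$d_v=\deg(v)/D$. Initially all vertices are alive. An edge is alive while all
its vertices are. In round $j=0,\dots,J-1$, activate each alive edge
independently with probability $p_j=\gamma/(D\lambda_j^{k-1})$. An activated edge
joins the matching if it meets no other edge activated in that round. Then all
vertices of activated edges die. In addition, each vertex $v$ dies independently
with probability $1-e^{-\gamma(1-d_v)}$.

We claim that for every fixed $s$, any $s$ distinct vertices are all alive at
the start of round $j$ with probability $\lambda_j^s+o(1)$. This holds for
$j=0$. Assume it for $j$. Let $X_v$ count the edges at $v$ whose other $k-1$
vertices are alive at the start of round $j$. All but at most $k\eta'D^2$
ordered pairs of edges at $v$ meet only in $v$. The cases $s=k-1$ and $s=2k-2$
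of the claim therefore show that $X_v$ has mean $Dd_v\lambda_j^{k-1}+o(D)$ and
variance $o(D^2)$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:typical}
p_jX_v=\gamma d_v+o(1).
\end{equation}
Suppose that $s$ given vertices are alive and satisfy \eqref{eq:typical}. They
meet $\sum_vX_v-o(D)$ alive edges, by the codegree bound. So they all survive
the round with probability
\[
\prod_ve^{-\gamma d_v}e^{-\gamma(1-d_v)}+o(1)=e^{-s\gamma}+o(1).
\]
This proves the claim for $j+1$.

With probability $\lambda_j^k+o(1)$, a given edge is alive at the start of round
$j$ and its vertices satisfy \eqref{eq:typical}. It then joins the matching with
probability at least $p_j(e^{-k\gamma}-o(1))$. Its total probability of joining
is thus at least
\[
\frac{\gamma e^{-k\gamma}\sum_{j<J}\lambda_j-o(1)}{D}\ge\frac{1-\xi}{D},
\]
where we used $\gamma\sum_{j<J}\lambda_j\ge1-e^{-\gamma J}$.

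\emph{Step 2: batches of matchings.} Take $\eta=\min\{\xi\eta',\xi^4\}$. We may
assume that there is an edge, so $\Delta\ge1/\eta$. Maintain a bound $D$ on the
degrees of the remaining hypergraph, starting from $D=\Delta$. While
$D\ge\xi\Delta$, draw $a=\lfloor\xi D\rfloor\ge\xi^2\Delta/2$ independent
matchings by Step~1. Remove their edges, assigning each to the first matching
that contains it, and decrease $D$ by $(1-3\xi)a$.

In one batch, each edge is removed with probability at least
$1-e^{-(1-\xi)a/D}\ge(1-2\xi)a/D$. The expected remaining degree of a vertex is
therefore at most $D-(1-2\xi)a$. Changing one matching changes this degree by at
most $1$. By (C2), the new degree bound fails with probability at most
$\nu e^{-2\xi^2a}\le\nu e^{-\eta\Delta}$, in which case we stop.

There are $O(\xi^{-2})$ batches, with at most $\Delta/(1-3\xi)$ matchings in
total. Once $D<\xi\Delta$, greedy coloring finishes with at most $k\xi\Delta$
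further matchings.
\end{proof}

\begin{lemma}\label{l:random}
Fix $k$, $0<\varepsilon<1/20$, and $\eta>0$. For uniformly random $\pi$, the
following hold w.h.p.
\begin{itemize}
\item[(i)] Every degree in $H$ is within $\varepsilon h/2$ of $g$.
\item[(ii)] Every codegree in $H$ is at most $\eta g$.
\item[(iii)] For every shaft $t$, the spare items with goal shaft $t$ start in
at least $r/2$ different layers.
\end{itemize}
\end{lemma}
\begin{proof}
For large $h$ we have $g\ge h/2$. The edges at a vertex $(j,v)$ correspond to
the ordinary items with prescribed $x_{j+1},\dots,x_k$ and prescribed
$y_2,\dots,y_j$. This allows $gm_2\cdots m_j$ starts and $N/(m_2\cdots m_j)$
goals. So the degree is hypergeometric with mean $g$.

Two vertices with the same index $j$ have codegree zero. Two vertices with
indices $j<j'$ either impose inconsistent conditions, or prescribe
$x_{j+1},\dots,x_k$ and $y_2,\dots,y_{j'}$. In the latter case the codegree is
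hypergeometric with mean $g/(m_{j+1}\cdots m_{j'})\le g/m_k=o(g)$. By (C1), each
condition in (i) and (ii) fails with probability $e^{-\Omega(h)}$.

The starts of the items with goal shaft $t$ form a uniformly random $h$-subset
of $V$. It misses a given layer with probability at most $(1-1/h)^h\le1/e$. By
(C3), it misses more than $r/2$ service layers with probability
$e^{-\Omega(r^2/h)}=e^{-\Omega(h)}$.

Since $h$ is the longest side, there are only $h^{O(1)}$ conditions in all. A
union bound completes the proof.
\end{proof}

\begin{theorem}[Upper Bound for Random Instances]\label{t:upper}
Fix $k\ge2$ and $\delta>0$. For a suitable constant $\varepsilon$, \rte\ runs in
time polynomial in $N$ and always returns a solution. On a uniformly random
instance, w.h.p.\ it uses at most $L+L_1+\delta L/k$ shuffles. For cubes, this
is $(k+1+\delta)m^{k-1}$.
\end{theorem}
\begin{proof}
Take $\eta$ from Lemma~\ref{l:color} with $\zeta=\varepsilon/2$, and assume the
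conclusions of Lemma~\ref{l:random}. Put $\Delta=g+\varepsilon h/2\le h$. As $H$
has at most $kh^{k-1}$ vertices, Lemma~\ref{l:color} colors it w.h.p.\ with at
most $(1+\varepsilon/2)\Delta\le g+\varepsilon h$ colors.

\emph{All seats are filled.} Erasing the colors outside $[g]$ leaves at least
$g-2\varepsilon h$ colored edges at each vertex. The vacant seats with origin
$s$ correspond to the colors of $[g]$ missing at $(1,s)$. Those with end $t$
correspond to the colors missing at $(k,t)$. So there are at most
$2\varepsilon h$ of either kind.

The sets $A_t$ exist by (iii). When a seat from $s$ to $t$ is processed, fewer
than $2\varepsilon h$ items of $A_t$ have been used. Fewer than $2\varepsilon h$
layers are forbidden at $s$, and each excludes at most one item of $A_t$. Since
$|A_t|\ge r/2\ge4\varepsilon h$, some item is available.

\emph{The plan is valid.} Seated spare items from the same layer have seats with
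different origins. Hence Line~2 prescribes a partial injection in each service
layer, which extends to a permutation. No ordinary item moves in Line~2.
Afterwards, each shaft contains exactly $g$ seated items, one for each express
layer. Each $\sigma_c$ is a permutation, so each shaft is also the goal shaft of
exactly $g$ seated items. The unseated items therefore form an $r$-regular
bipartite multigraph, and Line~3 succeeds by K\H{o}nig's theorem. Lines~4 and~5
bring all items to their goal shafts, and Line~6 finishes.

\emph{Cost.} A layer contains $\ell=(L-L_1)/h$ lines. By
Proposition~\ref{p:sweep}, it can be permuted arbitrarily with at most $2\ell$
shuffles. Lines 2, 4, 5, and 6 together use at most
\[
2r\ell+L_1+(g\ell+2r\ell)+L_1=L+L_1+3r\ell
\]
shuffles. For large $h$ we have $3r\ell\le25\varepsilon L$, so any
$\varepsilon\le\delta/(25k)$ below $1/20$ will do. The computation consists of
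Lemma~\ref{l:color}, greedy choices, and bipartite matchings, all of which take
polynomial time.
\end{proof}

\subsection{Lower Bound for Random Instances}
To go below $(k+1)m^{k-1}$, a plan must deliver many items with only $k$
shuffles each. The following first moment argument limits their number. Define
\[
\phi(z)=z+(1-z)\ln(1-z)=\sum_{n\ge2}\frac{z^n}{n(n-1)}
\]
for $0\le z\le1$. This function is convex, and $\phi(z)\ge z^2/2$.

\begin{theorem}[Lower Bound for Random Cubes]\label{t:lower}
Fix $k\ge3$. A uniformly random instance on the cube of side $m$ satisfies
w.h.p.
\[
\sh(\pi)>\Bigl(k+1-\frac{2\ln k}{k}\Bigr)m^{k-1}.
\]
For $k=2$, w.h.p.\ $\sh(\pi)>2.15m$.
\end{theorem}
\begin{proof}
Let $0<\theta<1$ and $\alpha=k+1-\theta$. We show that w.h.p.\
$\sh(\pi)>\alpha m^{k-1}$, provided that
\begin{equation}\label{eq:cond}
\alpha\,\phi(k\theta/\alpha)>\theta\ln(e/\theta).
\end{equation}
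Put $S=\lfloor\alpha m^{k-1}\rfloor$, and note that $S\ln m=o(N)$. After padding
with identity shuffles, it suffices to consider plans of length exactly $S$.
Call an item \emph{direct} if it takes part in exactly $k$ shuffles.

\emph{A solution has many direct items.} The expected number of items that agree
with their goal in some coordinate is at most $kN/m$. By Markov's inequality,
w.h.p.\ there are at most $N/\sqrt m$ of them. In a solution, each other item is
direct or takes part in at least $k+1$ shuffles. The total number of
participations is $mS\le\alpha N$. Hence at least
\[
u=\lceil\theta N-(k+1)N/\sqrt m\,\rceil=(\theta-o(1))N
\]
items are direct.

\emph{Direct items have few joint trajectories.} Fix a sequence of $S$ lines and
a set $A$ of $u$ items. A \emph{trace} records the positions of the items of $A$
after every step of some plan on these lines in which all of $A$ is direct. A
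trace determines the number $a_t$ of items of $A$ that take part in step $t$,
and $\sum_ta_t=ku$.

Write $(n)_a=n!/(n-a)!$. If the $S$ shuffles are chosen independently and
uniformly on the fixed lines, the trace occurs with probability
$1/\prod_t(m)_{a_t}$. Stirling's formula gives
\[
\ln(m)_a=a\ln m-m\phi(a/m)+O(\ln m),
\]
uniformly for $0\le a\le m$. By the convexity and continuity of $\phi$,
\begin{align*}
\prod_t(m)_{a_t}
&\le m^{ku}\exp\Bigl(-mS\,\phi\Bigl(\frac{ku}{mS}\Bigr)+o(N)\Bigr)\\
&=N^u\exp\bigl(-\alpha\phi(k\theta/\alpha)N+o(N)\bigr)=:M.
\end{align*}
Distinct traces are disjoint events, each of probability at least $1/M$. So
there are at most $M$ traces.

\emph{Union bound.} The final positions of a given trace agree with the random
$\pi$ on $A$ with probability $1/(N)_u$. There are $(km^{k-1})^S=e^{o(N)}$
sequences of lines and $\binom Nu$ sets $A$. The probability that some plan of
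length $S$ solves $\pi$ with at least $u$ direct items is thus at most
$e^{o(N)}M/u!$. Since $u!\ge(u/e)^u$, this is at most
\[
\exp\Bigl(\bigl[\theta\ln(e/\theta)-\alpha\phi(k\theta/\alpha)+o(1)\bigr]N\Bigr),
\]
which tends to zero under \eqref{eq:cond}.

\emph{Choice of $\theta$.} For $k\ge3$, let $\theta=2\ln k/k$. By
$\phi(z)\ge z^2/2$, the left side of \eqref{eq:cond} is at least
$\theta k\ln k/(k+1)$. So it suffices that
\[
\ln(2\ln k)>1+\frac{\ln k}{k+1}.
\]
At $k=6$ the two sides are $1.276\ldots$ and $1.255\ldots$, and from there on
the left side increases while the right side decreases. For $k=3,4,5$, the left
side of \eqref{eq:cond} exceeds $1.00$, $1.18$, and $1.25$, respectively, and
the right side is below $0.97$. For $k=2$, take $\theta=0.85$. The left side
then exceeds $0.996$ and the right side is below $0.989$.
\end{proof}

\begin{corollary}[Optimality Ratio on Random Instances]
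Fix $k\ge3$ and $\delta>0$, and let $\pi$ be uniformly random. On cubes, w.h.p.\
the plan of \rte\ has length at most
\[
\frac{k+1+\delta}{k+1-2\ln k/k}\,\sh(\pi).
\]
For $k=3$ and small $\delta$, this factor is below $1.23$. On tables with
$m_k\to\infty$ and $m_1/m_k\to\infty$, w.h.p.\ the length is at most
$(1+\delta)\sh(\pi)$.
\end{corollary}
\begin{proof}
For cubes, combine Theorems~\ref{t:upper} and~\ref{t:lower}. On any table,
Markov's inequality shows that w.h.p.\ $(1-o(1))N$ items must change coordinate
$i$, for each $i$. This takes at least $(1-o(1))L_i$ shuffles along axis $i$, so
$\sh(\pi)\ge(1-o(1))L$. If $m_1/m_k\to\infty$, then $L_1=o(L)$, and
Theorem~\ref{t:upper} gives the claim.
\end{proof}

\section{Conclusion}
On large Rubik tables, the freedom to schedule lines individually gains
asymptotically nothing in the worst case: the classical $2k-1$ sweeps, suitably
ordered, are optimal. Random instances cost essentially no more than $k+1$
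sweeps' worth of shuffles. If $m$ and then $k$ tend to infinity, the hardest
instance on a cube is thus twice as expensive as a typical one.

Three gaps remain. The coefficient for random three-dimensional cubes is only
confined to the interval $[3.26,4]$. We do not know whether the error term
$O(m^{3/2})$ in Theorem~\ref{t:worst} has the right order, or whether $3m-2$
shuffles always suffice for square tables. On the practical side, our analysis
of \rte\ is asymptotic and we have not tested it experimentally. It would be
useful to learn at what table size its savings begin.

\end{document}
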